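# On the performances of a wavelet procedure that merges subtrees: a square-root law for repetitive signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tree-structured thresholding deletes the small subtrees of a wavelet expansion. We study a procedure which also merges the parts that repeat. For a vector $\theta\in\mathbb R^n$ observed in independent sub-Gaussian noise of known variance $\sigma^2$, it runs in polynomial time and has quadratic risk at most
$$n^{o(1)}\inf_g\big\{\|\theta-g\|^2+\sigma^2\sqrt{n\,c(g)}\big\},$$
where $c(g)$ is the number of Lempel–Ziv phrases of $g$. Under the hypergraph planted clique hypothesis, no polynomial-time estimator improves the exponent when $c=n^\gamma$, $0<\gamma<1$. In the white noise model, the maxiset of the procedure contains that of the hard tree rule. It also contains functions on which every keep-or-kill rule in the same basis is slower by a power of the noise level.

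**AMS subject classifications:** 62G05, 62C20, 68Q17.

**Keywords and phrases:** Block matching, Lempel–Ziv complexity, maxiset, minimax risk, polynomial time, tree structure.

## 1. Introduction

The maxiset of an estimator, introduced by Cohen, DeVore, Kerkyacharian and Picard [8], is the set of functions that it estimates at a prescribed rate. Autin [2] used this notion to ask how much a calculable procedure can gain from the tree structure of wavelet coefficients. His hard tree rule keeps every large empirical coefficient together with its ancestors, and its maxiset contains that of hard thresholding. Autin, Freyermuth and von Sachs [3] compared a whole family of tree rules. Autin, Le Pennec, Loubes and Rivoirard [4] treated model selection and the losses caused by calculability.

All rules that keep or kill the coefficients of a fixed basis have the same ceiling. The error on a coefficient is either the coefficient itself or its noise. At noise level $\epsilon$, therefore,
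$$\mathbb E\|\hat f-f\|_2^2\ \ge\ 0.3\sum_{j,k}\min(\beta_{jk}^2,\epsilon^2).\tag{1.1}$$
Apart from truncation and a nearly parametric term, hard thresholding is within a logarithmic factor of this bound (Donoho and Johnstone [12]). To gain a power of $\epsilon$, the tree has to be used in another way.

Coding theory suggests one. The zerotree coder of Shapiro [24] replaces a subtree by zero, and Davis [10] explained fractal coders as replacing a subtree by another subtree. The Lempel–Ziv coder [26] copies arbitrary segments. Denoising by compression goes back at least to Natarajan [21]. Model selection (Birgé and Massart [6]) estimates a vector with $c$ Lempel–Ziv phrases with risk $O(\sigma^2c\log n)$, but by searching through exponentially many models.

Efficient methods that exploit repetition have guarantees of a different kind. The denoiser of Weissman et al. [25] competes with sliding-window rules of logarithmic width. Nonlocal means and block matching [7, 9] are successful in practice, but analyses of nonlocal means on images with smooth edges found no gain in exponent over wavelet thresholding [1, 20]. We know of no earlier determination of the risk attainable in polynomial time in terms of Lempel–Ziv complexity or of the number of distinct subtrees. That is the goal of this paper.

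Firstly, we construct a polynomial-time *merging rule* whose risk is, up to a factor $n^{o(1)}$, at most
$$\sigma^2\sqrt{n\,c}.$$
This is the geometric mean of the risk of the raw data and the risk of exhaustive search. The rule needs to know the noise level but not $c$. It requires no separation between the repeated parts, tolerates inexact repetition, and extends to arrays of any fixed dimension.

Secondly, for $c=n^\gamma$ with $0<\gamma<1$, we show that the exponent is optimal in polynomial time under the hypergraph planted clique hypothesis. This holds already for binary strings sent through a fixed binary symmetric channel.

Thirdly, we return to functions. Consider a ball of $\mathcal B^s_{2,\infty}$ whose coefficients at level $j$ have $O(2^{\gamma j})$ phrases. Up to factors $\epsilon^{o(1)}$, the best rate is $\epsilon^{4s/(2s+D)}$, with $D$ as follows.

| Procedures | $D$ |
|---|---|
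| keep-or-kill rules | $1$ |
| polynomial time (optimality under the hypothesis above) | $(1+\gamma)/2$ |
| all estimators | $\gamma$ |

Section 2 gives the model and the definitions, and Section 3 the procedure. Minimax and maxiset results are stated in Sections 4 and 5. Section 6 compares the procedure with thresholding, and Section 7 concludes. The proofs are in the Appendix.

## 2. Model and definitions

### 2.1. Model

We observe $X_\epsilon(dt)=f(t)dt+\epsilon W(dt)$ on $[0,1[$. In a periodic orthonormal wavelet basis, the data consist of one scaling coefficient and
$$y_{jk}=\beta_{jk}+\epsilon Z_{jk},\qquad j\ge0,\quad 0\le k<2^j,$$
with independent standard Gaussian $Z_{jk}$. We write $\beta_j=(\beta_{jk})_k$. The children of $(j,k)$ are $(j+1,2k)$ and $(j+1,2k+1)$.

Each level is an instance of the following array model. Let $d\ge1$ be fixed, $N\ge2$, $\mathbb T=(\mathbb Z/N\mathbb Z)^d$ and $n=N^d$. We observe
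$$y(x)=\theta(x)+\sigma\xi(x),\qquad x\in\mathbb T.\tag{2.1}$$
The $\xi(x)$ are independent, centred, of variance one, and satisfy $\mathbb E\exp(\xi(x)^2/\kappa^2)\le2$. They need not have the same law. The numbers $\sigma$ and $\kappa$ are known. Arrays are extended periodically to $\mathbb Z^d$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\mathbb T}$.

Estimators may be randomized. Running time counts elementary operations on real numbers and draws from standard distributions.

### 2.2. Definitions

**Definition 2.1.** *For $g\in\mathbb R^n$, let $c(g)$ be the least number of consecutive phrases into which $g$ can be cut, each phrase being a single value or a copy of a segment that starts earlier. A copy may overlap its source.*

The next quantity makes sense in every dimension. It is a scale-by-scale form of the string attractors of Kempa and Prezza [15]. Put $Q_\ell=\{0,\dots,\ell-1\}^d$.

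**Definition 2.2.** *For $g\in\mathbb R^{\mathbb T}$, let $z(g)$ be the least integer with the following property. For every $\ell\ge1$ there is a union $\mathcal U$ of $z(g)$ translates of $Q_\ell$ such that every block $g(x+\cdot)|_{Q_\ell}$ equals $g(x'+\cdot)|_{Q_\ell}$ for some $x'\in\mathcal U$.*

Clearly $1\le z(g)\le n$. The following comparisons are standard in text compression.

**Proposition 2.1.** *If $d=1$, then $z(g)\le c(g)$. If the tree of levels $0,\dots,j$, labelled by the coefficients of $f$, has at most $k$ distinct subtrees, then $c(\beta_j)\le k+1$.*

Here a subtree consists of a node and all its descendants down to level $j$.

## 3. Construction of the procedure

### 3.1. Definition of stacks and matching costs

Let $B(\rho)=\{u\in\mathbb Z^d:\|u\|_\infty\le\rho\}$ and $|F|_\rho^2=\sum_{u\in B(\rho)}F(u)^2$. A *stack* $a$ is a finite nonempty multiset of points of $\mathbb T$. Its weight $w_a$ is its cardinality, and $a+v$ is its translate by $v$. For an array $h$, put
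$$h_a(u)=\frac1{w_a}\sum_{x\in a}h(x+u),\qquad u\in\mathbb Z^d.$$

We allow a preliminary deterministic orthogonal projection $\Pi$ of $\mathbb R^{\mathbb T}$, given as a matrix. In all applications except Section 6.2, $\Pi$ is the identity.

For two stacks $b,b'$, a scale $\ell$ and a shift $v\in B(\ell)$, consider the linear map
$$\Gamma_{b,b',v}\,h=\sqrt{w_b}\,(h_{b+v}-h_{b'})\big|_{B(3\ell)}.$$
The *cost* of matching $b$ to $b'$ with shift $v$ is
$$\Big(\|\Gamma_{b,b',v}\Pi y\|^2-\sigma^2\|\Gamma_{b,b',v}\Pi\|_F^2\Big)_+,\tag{3.1}$$
where $\|\cdot\|_F$ is the Frobenius norm. For fixed stacks, the subtracted term is the mean contribution of the noise.

### 3.2. Algorithm for the merging rule

The constants $C_1,C_2,C_3$ below are chosen sufficiently large, in this order, and depend only on $d$ and $\kappa$.

*Setup.*

- Let $A=\lceil4e^{\sqrt{\log n}}\rceil$, let $T$ be the least integer with $A^T\ge N$, and let $\ell_t=A^{T-t}$.
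- Put $\Lambda=(4A+1)^d$, $H=1+\lceil T\log_2\Lambda\rceil$ and $U=\lceil C_1\Lambda\log n\rceil$.
- For each power of two $K\le2n$, put $M=2\cdot9^dHUK$ and $x_K=C_2T\Lambda M\log n$, and perform the following run.

*Construction steps.* Start from the list $\mathcal A_0$ containing the single stack $\{0\}$. Every point $x\in\mathbb T$ carries an *address* $(a,u)$ such that
$$a\in\mathcal A_t,\qquad u\in B(2\ell_t),\qquad x-u\in a.\tag{3.2}$$
Initially $u$ is the representative of $x$ in $Q_N$. For $t=0,\dots,T-1$, write $\ell=\ell_{t+1}$ and do the following.

1. **Cut.** Form the *pieces* $b=a+q$, for $a\in\mathcal A_t$ and $q\in\ell\mathbb Z^d\cap B(2\ell_t)$. There are $\Lambda$ pieces per stack. Pieces are distinguished by their labels $(a,q)$.
2. **Draw.** Make $M/2$ independent uniform draws from the pieces. Those drawn are called *leaders*.
3. **Match.** An *assignment* gives each piece $b$, with at most $M/2$ exceptions, a leader $\pi(b)$ and a shift $v(b)\in B(\ell)$. It must satisfy $w_{\pi(b)}\ge w_b/2$ and use each leader at most $U$ times. Choose an assignment with the least total cost (3.1). If there is none, abandon the run.
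4. **Merge.** For each leader $b'$ that is used, form the multiset union of the $b+v(b)$ with $\pi(b)=b'$. Each unmatched piece forms a stack by itself, with $v(b)=0$. These stacks, at most $M$ in number, make up $\mathcal A_{t+1}$. Denote by $a'(b)$ the stack that receives $b$.
5. **Update.** For an address $(a,u)$, write $u=q+r$ with $q\in\ell\mathbb Z^d$ and $r\in Q_\ell$, and let $b=a+q$. The new address is $(a'(b),r-v(b))$. It satisfies (3.2) at stage $t+1$.

A leader serves only as a reference for comparisons. As a piece, it is assigned like any other.

At the end of the run, let $V_K$ be the space of arrays that take equal values at points with equal final addresses. Since $\ell_T=1$, we have $\dim V_K\le5^dM$.

*Return.* Consider the spaces $V_K$ of the completed runs, with weights $x_K$, and the full space, with weight $n$. Choose the one minimizing
$$\|y-P_Vy\|^2+C_3\sigma^2\times\text{weight},$$
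where $P_V$ is the orthogonal projection on $V$. Return $\hat\theta=P_Vy$.

Stacks can be stored as integer vectors indexed by $\mathbb T$. There are at most $n^{1+o(1)}$ pieces and $O(n)$ shifts. Once the best shift has been found for each pair, step 3 is a minimum-cost bipartite assignment problem with capacities. The running time is therefore polynomial in $n$.

### 3.3. Connection with the hard tree rule

As in [2], fix $\eta\ge1$ and $m\ge4\sqrt{3\eta}$. Put $\lambda_\epsilon=m\epsilon\sqrt{\log(1/\epsilon)}$, and let $j_\epsilon$ be the least $j$ with $2^j\ge\lambda_\epsilon^{-2\eta}$. The hard tree estimator $\tilde f_T$ uses the scaling coefficient and the levels $j<j_\epsilon$. It keeps $y_{jk}$ if this coefficient, or one of its descendants at those levels, exceeds $\lambda_\epsilon$ in absolute value. It thus compares each subtree with zero, whereas the merging rule compares blocks with one another.

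We combine the two. By adding and subtracting an independent noise, obtain two independent samples at noise level $\sqrt2\epsilon$, and put $j_*=j_{\sqrt2\epsilon}$. From the first sample form $\hat f_J$, for $0\le J\le j_*$, as follows.

- On each level $j<J$, apply the merging rule. At level $0$, this means keeping the observation.
- For all other coefficients, use the hard tree estimate.

The procedure $\hat f_M$ is the point of $\bigcup_J\mathbb R\hat f_J$ nearest to the second sample truncated to the levels $j<j_*$. It runs in time polynomial in $1/\epsilon$.

Several ingredients have precedents. The addresses are those of a block tree [5], and stacking similar blocks is the idea of [9]. Merging after a statistical comparison, level by level, is used for learning automata in [22]. The accuracy of quadratic comparisons is classical in testing [14] and appears in the computational limits of clustering [13]. What has to be proved here is that averaging and matching can be iterated through all scales, on the same data and in spite of wrong matches.

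## 4. Minimax results

### 4.1. The square-root law

Our main result is the following oracle inequality.

**Theorem 4.1.** *In model (2.1), there is $C=C(d,\kappa)$ such that, for every $\theta$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le e^{C\sqrt{\log n}}\Big[\|\theta-\Pi\theta\|^2+\inf_g\Big\{\|\theta-g\|^2+\sigma^2\sqrt{z(g)\operatorname{rank}\Pi}+\sigma^2z(g)\Big\}\Big].$$
*In particular, if $d=1$ and $\Pi$ is the identity, then, with a larger $C$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le e^{C\sqrt{\log n}}\inf_g\Big\{\|\theta-g\|^2+\sigma^2\sqrt{n\,c(g)}\Big\}.$$

The square root has a simple origin. Estimating a block of $L$ values costs $\sigma^2L$, but two such blocks can be compared with squared accuracy about $\sigma^2\sqrt L$. Repetitions are forced once the array is cut into somewhat more than $z$ blocks. Comparing these blocks costs about $\sigma^2z\sqrt{n/z}$. Averaging them then lowers the noise enough to compare shorter blocks.

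Without a constraint on time, standard model selection gives more.

**Proposition 4.1.** *If $d=1$, there is an estimator with risk at most $C\inf_g\{\|\theta-g\|^2+\sigma^2c(g)\log n\}$.*

To describe the gap, we use the hypergraph planted clique hypothesis (see Luo and Zhang [18]).

**Hypothesis $\mathrm{PC}_r$** ($r\ge2$). *Consider the random $r$-uniform hypergraph on $L$ vertices with edge probability $1/2$. For every $0<\tau<1/2$, no randomized polynomial-time test distinguishes it, with both error probabilities tending to zero, from the same hypergraph with a clique planted on $\lfloor L^{1/2-\tau}\rfloor$ uniformly chosen vertices.*

We consider two instances of (2.1) with $d=1$.

- **(G)** The noise is standard Gaussian, and $\mu=1/\log n$.
- **(B)** The vector $\theta$ is binary, and $\mu=1$. Each bit is flipped independently with probability $1/3$, and $y(x)$ is three times the received bit minus one. Here $\sigma^2=2$.

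Let $\Theta_n(\gamma)$ be the set of $\theta\in\{0,\mu\}^n$ with $c(\theta)\le n^\gamma$ and at most $n^{(1+\gamma)/2}$ nonzero entries.

**Theorem 4.2.** *Assume $\mathrm{PC}_r$. Let $1/(2r)<\gamma<1$, $\delta>0$ and*
$$a_r(\gamma)=1-\frac{r(1-\gamma)}{2r-1}.$$
*In either model (G) or (B), no polynomial-time estimator has maximum risk at most $n^{a_r(\gamma)-\delta}$ over $\Theta_n(\gamma)$ for all sufficiently large powers of two $n$.*

For $\gamma>1/4$, the ordinary planted clique hypothesis already gives the exponent $a_2(\gamma)=(1+2\gamma)/3>\gamma$. As $r\to\infty$, $a_r(\gamma)$ tends to $(1+\gamma)/2$, which gives the following.

**Corollary 4.1.** *Let $0<\gamma<1$. Consider the real vectors in model (G), or the binary vectors in model (B), that satisfy $c(\theta)\le n^\gamma$. Their minimax risk is $O(n^\gamma\log n)$. The merging rule has maximum risk at most $n^{(1+\gamma)/2+o(1)}$. If $\mathrm{PC}_r$ holds for every $r$, no polynomial-time estimator has a smaller exponent.*

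### 4.2. Besov balls with repetitive coefficients

Let $1\le p\le2$, $s'=s+\frac12-\frac1p>0$, $0<\gamma<1$ and $R\ge2$. Define
$$\mathcal F=\big\{f:\ \|\beta_j\|_p\le R2^{-js'}\text{ and }c(\beta_j)\le R2^{\gamma j}\text{ for all }j\ge0\big\},\qquad \alpha(D)=2-\frac{pD}{D+ps'}.$$

**Theorem 4.3.** *As $\epsilon\to0$, the following statements hold.*

1. *If $\eta\ge1/(2s')$, then $\sup_{f\in\mathcal F}\mathbb E\|\hat f_M-f\|_2^2\le\epsilon^{\alpha((1+\gamma)/2)-o(1)}$.*
2. *Every keep-or-kill rule has maximum risk over $\mathcal F$ at least a constant times $\epsilon^{\alpha(1)}=\epsilon^{4s/(1+2s)}$.*
3. *The minimax risk over $\mathcal F$ is $\epsilon^{\alpha(\gamma)+o(1)}$.*
4. *If $\mathrm{PC}_r$ holds for every $r$, no estimator running in time polynomial in $1/\epsilon$ has maximum risk $O(\epsilon^{\alpha((1+\gamma)/2)+\delta})$ over $\mathcal F$ with $\delta>0$.*

Apart from the condition on $\eta$, the procedure uses no knowledge of $s,p,\gamma$ or $R$. For $p=2$ and $\gamma\to0$, its exponent tends to $8s/(1+4s)$. This is the exponent of the squared minimax rate of *testing* at smoothness $s$ [14].

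## 5. Maxiset result

Write $MS(\hat f,s)$ for the set of $f\in\mathbb L_2$ with $\mathbb E\|\hat f-f\|_2^2=O(\lambda_\epsilon^{4s/(1+2s)})$ as $\epsilon\to0$. The space $\mathcal B^u_{2,\infty}$ is defined by $\sum_{j\ge J}\|\beta_j\|^2=O(2^{-2Ju})$.

**Definition 5.1.** *Put*
$$\Phi(f,\lambda)=\inf_{J\ge0}\Big[\sum_{j<J}\inf_{g\in\mathbb R^{2^j}}\Big\{\|\beta_j-g\|^2+\lambda^2\sqrt{2^jc(g)}\Big\}+\sum_{j\ge J}\sum_k\min(\beta_{jk}^2,\lambda^2)\Big].$$
*The class $\mathcal G_a$ consists of the $f\in\mathbb L_2$ with $\Phi(f,\lambda)=O(\lambda^a)$ as $\lambda\to0$.*

For $0<a<2$, the choice $J=0$ alone gives a weak Besov space. The other choices allow many large coefficients, provided that they nearly repeat.

**Theorem 5.1.** *For every $s>0$,*
$$MS(\hat f_M,s)\ \supseteq\ MS(\tilde f_T,s)\ \cup\ \Big(\mathcal B_{2,\infty}^{\frac{s}{\eta(1+2s)}}\cap\bigcup_{a>4s/(1+2s)}\mathcal G_a\Big).$$

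## 6. On the performances of the procedure

### 6.1. Comparison with keep-or-kill rules

The inclusion of the hard tree maxiset is strict, and the gain is a power of $\epsilon$.

**Proposition 6.1.** *Let $s/2<u<s$ and $u\ge s/(\eta(1+2s))$. Suppose that $|\beta_{jk}|=2^{-j(u+1/2)}$ for all $j,k$, and that $c(\beta_j)=2^{o(j)}$. Then $f\in MS(\hat f_M,s)$, whereas every keep-or-kill rule has risk at $f$ at least a constant times $\epsilon^{4u/(1+2u)}$.*

Such a $u$ exists for every $s$ and $\eta$. The signs may be produced from the binary digits of $k$ by any finite automaton, since the tree down to level $j$ then has $O(j)$ distinct subtrees.

### 6.2. Images with a smooth edge

Repetition also arises in classes defined only by smoothness. Let $\mathcal H$ consist of the functions $\mathbf 1\{t_2\le\psi(t_1)\}$ on $[0,1[^2$, where $\psi$ is $1$-periodic, takes values in $[1/3,2/3]$, and satisfies $|\psi'|\le1$ and $|\psi''|\le1$. For such edges in white noise, wavelet thresholding has rate $\epsilon$, up to logarithms. Wedgelets, which are designed for edges, nearly attain the minimax rate $\epsilon^{4/3}$ [11].

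**Proposition 6.2.** *In two-dimensional white noise, the merging rule, with $\Pi$ a Haar tree projection computed from an independent half of the sample, has maximum risk at most $\epsilon^{10/9-o(1)}$ over $\mathcal H$.*

The projection is specified in the proof. The rate is not minimax. It shows that matching square blocks by translation, without any directional dictionary, is enough to improve the wavelet exponent.

### 6.3. On the choice of the parameter $A$

Each stage may multiply the accumulated error by a constant, because a wrong match creates an average that is not a block of the signal. Dyadic stages would therefore lose a power of $n$ in our bound. Dividing the scale by $A$ at each stage gives a total loss $A^{O(1)}C^{\log n/\log A}$, and our choice of $A$ balances these two factors. As a consequence, Theorem 4.1 gives no gain for signals that are compressible only by a logarithmic factor.

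## 7. Conclusion

Merging the repeated parts of the coefficient tree gains a power of the noise level over all keep-or-kill rules, while retaining the hard tree maxiset. For $n$ values with $n^\gamma$ phrases, the exponent $(1+\gamma)/2$ is attained in polynomial time. Its optimality is conditional on the hypergraph planted clique hypothesis. We have not determined the exact maxiset of $\hat f_M$, nor whether the factor $e^{C\sqrt{\log n}}$ can be replaced by a power of $\log n$.

## 8. Appendix

The constant $C$ may change from line to line.

### 8.1. Preliminaries and proofs of Propositions 2.1 and 4.1

We use the Hanson–Wright inequality [23] and the usual sub-Gaussian tail bound. For a fixed matrix $G$, a fixed vector $h$ and $x>0$, each of the inequalities
$$|\xi^\top G\xi-\operatorname{tr}G|\le C\big(\|G\|_F\sqrt x+\|G\|_{\rm op}\,x\big),\qquad|\langle h,\xi\rangle|\le C\|h\|\sqrt x\tag{8.1}$$
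fails with probability at most $2e^{-x}$, where $C=C(\kappa)$.

The next lemma is the argument of [6], applied to a random subfamily of models.

**Lemma 8.1.** *Let $(V_i)$ be a finite deterministic family of subspaces, with weights $x_i\ge\dim V_i$ such that $\sum_ie^{-x_i}\le1$. Let $\hat\imath$ minimize $\|y-P_{V_i}y\|^2+C_3\sigma^2x_i$ over a nonempty random set $I$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le2$ such that*
$$\|P_{V_{\hat\imath}}y-\theta\|^2\le3\operatorname{dist}^2(\theta,V_i)+C\sigma^2(x_i+\zeta)\qquad\text{for all }i\in I.$$

*Proof.* Let $\zeta\ge0$ be least such that $\|P_{V_i+V_j}\xi\|^2\le C'(x_i+x_j+\zeta)$ for all $i,j$. For large $C'$, (8.1) and a union bound give $\mathbb P(\zeta>t)\le2e^{-t}$. Put $\hat\theta=P_{V_{\hat\imath}}y$ and $\theta_i=P_{V_i}\theta$. By minimality,
$$\|\hat\theta-\theta\|^2\le\|\theta_i-\theta\|^2+2\sigma\langle\xi,\hat\theta-\theta_i\rangle+C_3\sigma^2(x_i-x_{\hat\imath}).$$
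The middle term is at most
$$\tfrac12\|\hat\theta-\theta\|^2+\tfrac12\|\theta_i-\theta\|^2+4C'\sigma^2(x_i+x_{\hat\imath}+\zeta).$$
It suffices to take $C_3\ge4C'$. $\square$

*Proof of Proposition 2.1.* Mark the last position of each phrase. A block that wraps around contains the marked position $n-1$. The leftmost occurrence of any other block also contains a marked position, since otherwise it would lie inside a copied phrase and occur earlier. The blocks of length $\ell$ containing a given position start in an interval of $\ell$ points. Hence $z(g)\le c(g)$.

For the second claim, explore the tree depth first from left to right. Stop at the leaves and at subtrees already seen. At most $k$ nodes are expanded, so there are at most $k+1$ stopping nodes. Each gives one phrase of $\beta_j$. $\square$

*Proof of Proposition 4.1.* There are at most $(n+1)^{2c}$ ways to specify the lengths and sources of $c$ phrases. Each defines a subspace of dimension at most $c$. Apply Lemma 8.1 to all these subspaces, with weights $3c\log(n+1)$. $\square$

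### 8.2. Proof of Theorem 4.1

Fix $g$ and put $\varphi=\Pi\theta$. We study the run with $z(g)\le K<2z(g)$. Since $T\le1+\sqrt{\log n}$, each of
$$A,\quad\Lambda,\quad H,\quad U,\quad C^T,\quad M/K,\quad x_K/K\tag{8.2}$$
is at most $e^{C'\sqrt{\log n}}$. At stage $t$ we write $\ell=\ell_{t+1}$.

*STEP 1: bounded overlap.* Since $A\ge4$, the cubes $q+B(4\ell)$ arising from the cut lie in $B(3\ell_t)$. They cover each point at most $9^d$ times. Thus, for every $F$,
$$\sum_q|F(q+\cdot)|_{4\ell}^2\le9^d|F|_{3\ell_t}^2.\tag{8.3}$$

Put $\mathcal N_t(h)=\sum_{a\in\mathcal A_t}w_a|h_a|^2_{3\ell_t}$. As $\ell_0<AN$, we have $\mathcal N_0(h)\le(7A)^d\|h\|^2$. For a new stack $a'$, the function $h_{a'}$ is the mean of the $h_{b+v(b)}$ over its pieces, with weights $w_b$. By convexity and (8.3),
$$\mathcal N_{t+1}(h)\le\sum_bw_b|h_b|^2_{4\ell}\le9^d\mathcal N_t(h).$$

Given an assignment and a set $S$ of matched pieces, let $\Gamma h=(\Gamma_{b,\pi(b),v(b)}h)_{b\in S}$. The constraints on weights and capacities give
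$$\|\Gamma h\|^2\le(2+4U)\sum_bw_b|h_b|_{4\ell}^2\le\Omega\|h\|^2,\qquad\Omega=6U\,9^{dT}(7A)^d.\tag{8.4}$$

*STEP 2: uniform control of the costs.* Order all lists by a fixed convention. A *history* is a sequence of at most $T$ assignments that is possible for some choice of leaders. The set of histories is deterministic, and a history determines its stacks and addresses.

At each stage there are at most $(1+\Lambda M(3N)^d)^{\Lambda M}$ assignments and $2^{\Lambda M}$ sets $S$. Consider the pairs formed by a history and a set $S$ at its last stage. For $C_2$ large, their number is at most $e^{x_K}/(8n)$, and also $x_K\ge5^dM$.

For one such pair, put $G=\Pi\Gamma^\top\Gamma\Pi$. Then
$$\|\Gamma\Pi y\|^2-\sigma^2\|\Gamma\Pi\|_F^2-\|\Gamma\varphi\|^2=2\sigma\langle\Pi\Gamma^\top\Gamma\varphi,\xi\rangle+\sigma^2(\xi^\top G\xi-\operatorname{tr}G).$$
By (8.4),
$$\|G\|_{\rm op}\le\Omega,\qquad\|G\|_F\le\Omega\sqrt{\operatorname{rank}\Pi},\qquad\|\Pi\Gamma^\top\Gamma\varphi\|\le\sqrt\Omega\,\|\Gamma\varphi\|.$$
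Apply (8.1) with $x=x_K$. With probability at least $1-1/n$, simultaneously for all pairs,
$$\Big|\|\Gamma\Pi y\|^2-\sigma^2\|\Gamma\Pi\|_F^2-\|\Gamma\varphi\|^2\Big|\le\tfrac12\|\Gamma\varphi\|^2+\Delta,$$
where
$$\Delta=C\sigma^2\Omega\Big(\sqrt{x_K\operatorname{rank}\Pi}+x_K\Big).$$

Define the *true cost* of an assignment as $\sum w_b|\varphi_{b+v(b)}-\varphi_{\pi(b)}|^2_{3\ell}$, summed over its matched pieces. Take for $S$ first all the matched pieces, and then those whose cost (3.1) is positive. On the event above, every assignment after every history satisfies
$$\tfrac12(\text{true cost})-\Delta\ \le\ \text{total cost}\ \le\ \tfrac32(\text{true cost})+\Delta.\tag{8.5}$$

*STEP 3: existence of a good assignment.* Measure the distance of the stacks and pieces from the blocks of $g$ by
$$E_t=\sum_{a\in\mathcal A_t}w_a\min_{x}|\varphi_a-g(x+\cdot)|^2_{3\ell_t},\qquad e_b=\min_x|\varphi_b-g(x+\cdot)|_{4\ell}.$$
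Step 1 gives
$$E_0\le(7A)^d\|\varphi-g\|^2,\qquad\sum_bw_be_b^2\le9^dE_t.\tag{8.6}$$

Apply Definition 2.2 with side $8\ell+1$. The minimizers $x_b$ defining $e_b$ can all be taken in a union of $K$ cubes of that side, hence in a union of $9^dK$ cubes of side $\ell$. Group the pieces according to a small cube containing $x_b$ and the value of $\lfloor\log_2w_b\rfloor$. The total weight is multiplied by $\Lambda$ at each stage, so $1\le w_b\le\Lambda^T$. There are therefore at most $9^dKH$ groups.

If $b$ and $b'$ are in the same group, then $w_{b'}\ge w_b/2$ and $v=x_{b'}-x_b\in B(\ell)$. Comparing both terms with $g(x_{b'}+\cdot)$ gives
$$|\varphi_{b+v}-\varphi_{b'}|_{3\ell}\le e_b+e_{b'}.\tag{8.7}$$

Sort each group by increasing $e_b$ and divide it into consecutive batches of $U$ pieces, the last one possibly smaller. The batches are determined before the leaders of this stage are drawn. Conditionally on the data and the earlier draws, a full batch contains no leader with probability at most
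$$\big(1-U/(\Lambda M)\big)^{M/2}\le e^{-U/(2\Lambda)}\le n^{-C_1/2}.$$
Over the whole run there are at most $T\Lambda M/U\le n^C$ full batches, with $C$ independent of $C_1$. For $C_1$ large, with probability at least $1-1/n$, every full batch encountered contains a leader.

On this event, leave the first batch of each group unmatched. Match every later batch to one leader from the preceding batch, with the shifts of (8.7). At most $9^dKHU=M/2$ pieces are unmatched, and each leader is used at most $U$ times. This is an assignment, so the run is not abandoned. Since $e_{\pi(b)}\le e_b$, its true cost is at most $4\cdot9^dE_t$.

*STEP 4: propagation of the errors.* Work on the events of Steps 2 and 3. Let $R_t$ be the true cost of the assignment that the algorithm chooses. By (8.5) and Step 3,
$$R_t\le12\cdot9^dE_t+4\Delta.\tag{8.8}$$

A weighted mean minimizes the weighted sum of squared distances. Replacing each leader by the new stack can therefore only decrease the cost:
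$$\sum_bw_b|\varphi_{b+v(b)}-\varphi_{a'(b)}|_{3\ell}^2\le R_t.\tag{8.9}$$
The unmatched pieces contribute zero to this sum.

On $B(3\ell)$, each $\varphi_{b+v(b)}$ is within $e_b$ of a block of $g$. The weight of a new stack is the sum of the weights of its pieces. The triangle inequality, with (8.6), (8.8) and (8.9), gives
$$E_{t+1}\le2R_t+2\sum_bw_be_b^2\le26\cdot9^dE_t+8\Delta.$$
Consequently
$$\max_{t<T}R_t\le C^T\big((7A)^d\|\varphi-g\|^2+\Delta\big).\tag{8.10}$$

*STEP 5: approximation by $V_K$.* Put $\varphi^{(t)}(x)=\varphi_a(u)$, where $(a,u)$ is the address of $x$ at stage $t$. Then $\varphi^{(0)}=\varphi$ and $\varphi^{(T)}\in V_K$. In the notation of the update,
$$\varphi^{(t)}(x)-\varphi^{(t+1)}(x)=\big(\varphi_{b+v(b)}-\varphi_{a'(b)}\big)(r-v(b)).$$
At most $w_b$ points correspond to a given pair $(b,r)$, because they all belong to $b+r$. Hence (8.9) gives $\|\varphi^{(t)}-\varphi^{(t+1)}\|^2\le R_t$, and
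$$\operatorname{dist}(\theta,V_K)\le\|\theta-\Pi\theta\|+\sum_{t<T}\sqrt{R_t}.\tag{8.11}$$

*STEP 6: selection.* Take as deterministic family the spaces produced by all complete histories, for all values of $K$, together with the full space. By the count in Step 2, their weights satisfy the hypotheses of Lemma 8.1.

On the events of Steps 2 and 3, apply the lemma with $V_K$. On the complement, which has probability at most $2/n$, apply it with the full space. This gives
$$\mathbb E\|\hat\theta-\theta\|^2\le C\|\theta-\Pi\theta\|^2+T^2C^T\big((7A)^d\|\varphi-g\|^2+\Delta\big)+C\sigma^2(x_K+1).$$
Now use $\|\varphi-g\|\le\|\theta-\Pi\theta\|+\|\theta-g\|$, the bounds on (8.2), and $K<2z(g)$. Since $g$ was arbitrary, the first inequality of the theorem follows. The second follows from $z(g)\le n$ and Proposition 2.1. $\square$

### 8.3. Proof of Theorem 4.2

The hardness of a single planted block is of the kind established in [18], and the passage to Gaussian noise follows Ma and Wu [19]. The point here is that a concatenation of such blocks has few phrases.

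Suppose that an estimator as in the statement exists. Put $\nu=(1-\gamma)/(r-\frac12)$. Then $r\nu<1$ and $a:=a_r(\gamma)=1-r\nu/2\le(1+\gamma)/2$. Choose $0<\tau<1/2$ with $r\nu\tau<\delta$.

We are given a hypergraph on $L$ vertices, with a possible clique of size $k=\lfloor L^{1/2-\tau}\rfloor$. Fix disjoint vertex sets $I_1,\dots,I_r$ of size $L_0=\lfloor L/r\rfloor$. Let $n$ be the least power of two not below $L_0^{1/\nu}$, and put $K=\lfloor n/L_0^r\rfloor$.

*STEP 1: the signal.* List the edge indicators on $I_1\times\dots\times I_r$ in lexicographic order. Generate $K-1$ further lists from independent hypergraphs with planted cliques. Concatenate the $K$ lists, placing the given one at a uniformly random position. Complete the result to length $n$ with independent fair bits.

Suppose that the given hypergraph has a planted clique. Let $\theta$ equal $\mu$ at the planted edges and zero elsewhere. Conditionally on $\theta$, the bits equal one on its support and are independent and fair elsewhere.

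Each block of $\theta$ is $\mu$ times the indicator of a product of $r$ sets of size at most $k$. It is obtained from the single value $\mu$ in $r$ rounds. Each round writes at most $k$ copies of the preceding word, separated by at most $k+1$ runs of zeros. A run of zeros needs at most two phrases, so a block has at most $1+r(3k+2)$ phrases. Thus
$$c(\theta)=O(Kk)=O(n^{\gamma-\nu\tau}),\qquad|\operatorname{supp}\theta|\le Kk^r\asymp n^{a-r\nu\tau}.$$
In particular, $\theta\in\Theta_n(\gamma)$ for large $L$.

*STEP 2: the noise.* For model (B), change each one to zero independently with probability $1/3$. A bit then equals one with probability $2/3$ on the support and $1/3$ elsewhere, as required.

For model (G), let $\phi$ be the standard Gaussian density. Replace each one by a draw from $\phi(\cdot-\mu)$. Replace each zero by a draw from the density proportional to $(2\phi-\phi(\cdot-\mu))_+$, obtained by rejection from $\phi$ with at most $n$ trials. The function $2\phi-\phi(\cdot-\mu)$ is negative only beyond $(\log2)/\mu$, and its negative part has mass at most $e^{-(\log n)^2/C}$. Given $\theta$, the resulting vector is therefore within $o(1)$ in total variation of model (G).

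*STEP 3: the test.* Apply the estimator and round its entries to $\{0,\mu\}$. In the given block, fixing the first $r-1$ indices defines a set $F\subseteq I_r$ of estimated nonzero positions. Declare a clique if one of these $L_0^{r-1}$ sets has $|F|\ge k/(2r)$ and at least three quarters of its $r$-subsets are edges. This takes polynomial time.

Without a planted clique, Hoeffding's inequality bounds the probability that any such set exists by
$$\sum_{i\ge k/(2r)}L^i\exp\Big(-\tfrac18\tbinom ir\Big)=o(1).$$

With a planted clique, and in the exact noise model, the expected number of rounding errors is at most $4n^{a-\delta}/\mu^2=o(Kk^r)$. The position of the given block is independent of the signal and the data. With probability tending to one, that block therefore has $o(k^r)$ errors, and the clique has $(1+o(1))k/r$ vertices in each $I_i$. Some choice of the first $r-1$ indices inside the clique then gives a set $F$ that differs in $o(k)$ points from the part of the clique in $I_r$. This set passes the test. By Step 2 the same conclusion holds for the simulated noise, which contradicts $\mathrm{PC}_r$. $\square$

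### 8.4. Proofs of Theorems 5.1 and 4.3

*Proof of Theorem 5.1.* Put $\lambda=\lambda_{\sqrt2\epsilon}\asymp\lambda_\epsilon$. Conditionally on the first sample and on the random draws, apply Lemma 8.1 to the lines $\mathbb R\hat f_J$, with equal weights $1+\log(j_*+1)$. This gives
$$\mathbb E\|\hat f_M-f\|_2^2\le3\min_J\mathbb E\|\hat f_J-f\|_2^2+C\lambda^2.$$
The choice $J=0$ proves $MS(\tilde f_T,s)\subseteq MS(\hat f_M,s)$.

Next we bound the loss of the hard tree rule on the levels $J\le j<j_*$. Suppose that all the noise terms on these levels are at most $\lambda/2$ in absolute value. A killed coefficient then has $|\beta_{jk}|\le3\lambda/2$. A kept coefficient costs at most $\lambda^2/4$, and it or one of its descendants has true value larger than $\lambda/2$ in absolute value. Each node has fewer than $j_*$ ancestors. The loss is thus at most
$$Cj_*\sum_{J\le j<j_*}\sum_k\min(\beta_{jk}^2,\lambda^2).$$

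Since $m^2\ge48\eta$, the complementary event has probability at most $C\epsilon^{-2\eta}\epsilon^{m^2/8}\le C\epsilon^{4\eta}$. The absolute error on a coefficient never exceeds $\lambda$ plus the absolute value of its noise. By the Cauchy–Schwarz inequality, this event contributes at most $C\lambda^2$ to the risk.

On the levels $j<J$, apply Theorem 4.1. Since $j_*=O(\log(1/\epsilon))$, we obtain, uniformly in $f$,
$$\mathbb E\|\hat f_M-f\|_2^2\le\epsilon^{-o(1)}\big(\Phi(f,\lambda)+\lambda^2\big)+3\sum_{j\ge j_*}\|\beta_j\|^2.\tag{8.12}$$
A value $J>j_*$ in the definition of $\Phi$ is handled by the candidate $\hat f_{j_*}$.

If $f\in\mathcal B_{2,\infty}^{s/(\eta(1+2s))}$, the last sum is $O(\lambda^{4s/(1+2s)})$. If $f\in\mathcal G_a$ with $a>4s/(1+2s)$, so is the first term. $\square$

*Proof of Theorem 4.3.* If $2^{J(D+ps')}\asymp\epsilon^{-p}$, then
$$\epsilon^22^{JD}\asymp\epsilon^{2-p}2^{-Jps'}\asymp\epsilon^{\alpha(D)}.\tag{8.13}$$

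(1) Take $g=\beta_j$ in $\Phi$, and use $\min(\beta^2,\lambda^2)\le\lambda^{2-p}|\beta|^p$. With $D=(1+\gamma)/2$,
$$\Phi(f,\lambda)\le C\big(\lambda^22^{JD}+\lambda^{2-p}2^{-Jps'}\big).$$
The last sum in (8.12) is $O(\lambda^{4\eta s'})=O(\lambda^2)$. Conclude by (8.13).

(2) The function with $\beta_{jk}=2^{-j(s+1/2)}$ belongs to $\mathcal F$. Apply (1.1) to it.

(3) For the upper bound, choose $\eta$ large and use Proposition 4.1 in place of Theorem 4.1. This replaces $D$ by $\gamma$. For the lower bound, take the largest $n=2^J$ with $n^{\gamma+ps'}\le\epsilon^{-p}$. For small $\epsilon$, $\mathcal F$ contains the cube in which the first $\lfloor n^\gamma\rfloor$ coefficients of level $J$ lie in $[-\epsilon,\epsilon]$ and all others vanish. Independent signs on these coordinates give a Bayes risk of order $\epsilon^2n^\gamma$.

(4) Let $D=(1+\gamma)/2$. Given $n=2^J$, put $\epsilon=n^{-(D+ps')/p}$. If $\theta\in\Theta_n(\gamma)$ in model (G), the function with $\beta_J=\epsilon\theta$ and all other coefficients zero belongs to $\mathcal F$. The other observations can be simulated when the estimator reads them. An estimator as in the statement would thus have risk $O(n^{D-\delta'})$ over $\Theta_n(\gamma)$ for some $\delta'>0$. This contradicts Theorem 4.2 for large $r$. $\square$

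### 8.5. Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* We have $f\in\mathcal B^u_{2,\infty}$ and
$$\Phi(f,\lambda)\le\inf_J\big\{\lambda^22^{J/2+o(J)}+C2^{-2Ju}\big\}\le\lambda^{8u/(1+4u)-o(1)}.$$
The exponent exceeds $4s/(1+2s)$ because $2u>s$. Apply Theorem 5.1. The lower bound follows from (1.1). $\square$

*Proof of Proposition 6.2.* Take a power of two $N\asymp\epsilon^{-10/9}$. Let $\theta$ be the coefficients of $f$ on the normalized indicators of the pixels of side $1/N$. Passing to pixels costs $O(1/N)$ in squared error. We obtain (2.1), with $d=2$, from the second of two independent samples at noise level $\sqrt2\epsilon$.

*The projection.* Choose a dyadic $h\asymp\epsilon\sqrt{\log(1/\epsilon)}$ so large that, with probability at least $1-\epsilon^2$, all averages of the first sample over dyadic squares of side $h$ have errors smaller than $1/4$. Flag such a square if two squares within three steps of it have empirical averages differing by more than $1/2$.

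Partition the domain into the pixels of the flagged squares and the maximal dyadic squares, of side at least $h$, that contain no flagged square. Let $\Pi$ average over this partition.

On the event above, every square meeting the graph of $\psi$ is flagged, and only $O(1/h)$ squares are flagged. Hence $\Pi\theta=\theta$ and
$$\operatorname{rank}\Pi\le C\big(hN^2+h^{-1}\log(1/h)\big)\le C'hN^2.$$

*The approximation.* Let $\tilde\psi$ interpolate $\psi$ linearly on $k=\lceil\sqrt N\rceil$ equal intervals. Put $\chi(i)=\lfloor N\tilde\psi(i/N)\rfloor$ and $g(x)=N^{-1}\mathbf 1\{x_2\le\chi(x_1)\}$ on $Q_N$. Then $\|\theta-g\|^2\le C/N$.

We claim that $z(g)\le Ck$, by the first-occurrence argument of [16]. Only the sides $\ell\le N/4$ need attention. On each linear piece, the increments of $\chi$ form a mechanical word. Such a word has at most $L+1$ distinct factors of length $L$ [17, Chapter 2].

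Suppose that a factor of length $\ell$ first occurs in the piece at a position $i$ more than $2\ell$ away from both ends. The $\ell+1$ factors of length $2\ell$ starting in $[i-\ell,i]$ are then also first occurrences. There are at most $2\ell+1$ first occurrences of that length, so any two such positions $i$ are within $\ell$ of each other. Adding the neighbourhoods of the break points, we find $O(k)$ intervals of length $\ell$ that contain a starting point of every factor of length $\ell$.

An $\ell\times\ell$ block crossed by the graph of $\chi$ is determined by such a factor and by a vertical offset of size $O(\ell)$. These blocks thus need $O(k)$ cubes. The constant blocks and those crossing the line $x_2=0$ need $O(1)$ more. This proves the claim.

*The risk.* Apply Theorem 4.1 conditionally on the first sample. The exceptional event contributes at most $\epsilon^{2-o(1)}$. The risk is therefore at most
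$$\epsilon^{-o(1)}\Big(N^{-1}+\epsilon^2\sqrt{\epsilon N^{5/2}}\Big)=\epsilon^{10/9-o(1)}.\qquad\square$$
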